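# Residual Random Greedy beats the greedy bound for every matroid and every positive curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bérczi, Chandrasekaran, Király, and Pillai proved that Residual Random Greedy (RRGreedy) is a $1/(1+\alpha)$-approximation for maximizing a monotone submodular function of curvature $\alpha$ over a matroid. They conjectured that its expected ratio exceeds $1/2$ on all matroids. We improve their bound in expectation for every $\alpha\in(0,1]$, replacing it by $(1+\alpha\beta)/(1+\alpha)$ with $\beta=\max\{(1-\alpha)^{1+1/\alpha},\,0.0164\}$. Without a curvature assumption this is a $0.5082$-approximation, so the conjecture holds. As $\alpha\to0$, the guaranteed loss drops from about $\alpha$ to about $(1-1/e)\alpha$, and we show that a loss of about $\alpha/2$ can occur. For $\alpha<1$ we also improve the guarantee for $k$ matroid constraints.

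**Keywords:** submodular maximization, randomized greedy, curvature, matroid constraints

## 1. Introduction

Let $f:2^{\mathcal N}\to\mathbb R_+$ satisfy $f(\emptyset)=0$, and write $f(X|S):=f(X\cup S)-f(S)$. The function is *monotone* if these marginals are non-negative. It is *submodular* if $f(u|S)\ge f(u|S')$ whenever $S\subseteq S'$ and $u\notin S'$. A monotone submodular function has *curvature at most $\alpha$* if $f(u|S)\ge(1-\alpha)f(u)$ for all $u\notin S$. This always holds for $\alpha=1$. We study the maximization of such functions over the independent sets of a matroid $\mathcal M$.

The greedy algorithm has approximation factor $1/(1+\alpha)$, and this is tight [5]. Buchbinder, Feldman, Naor, and Schwartz [2] introduced the randomized variant in Fig. 1.

> **RRGreedy**$(\mathcal M,f)$
>
> Set $A\leftarrow\emptyset$. Until $A$ is a base of $\mathcal M$, repeat:
> 1. Find a base $M$ of $\mathcal M/A$ maximizing $\sum_{u\in M}f(u|A)$.
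> 2. Add a uniformly random element of $M$ to $A$.
>
> Return $A$.

**Fig. 1.** RRGreedy for one matroid.

Bérczi, Chandrasekaran, Király, and Pillai [1, Theorem 1.1] showed that every execution of RRGreedy is a $1/(1+\alpha)$-approximation. No better bound holds for all executions, since the algorithm can happen to make the greedy choices. Does randomization help on average?

For $\alpha=1$ and simple partition matroids (one element per part), Buchbinder, Feldman, Filmus, and Garg [4] showed that it does, with a ratio of $0.5096$. For arbitrary matroids, it was conjectured in [1] that the expected ratio exceeds $1/2$. The best published guarantee for RRGreedy on arbitrary matroids that we know of remains $1/(1+\alpha)$.

### 1.1. Our contributions

Our main result improves this guarantee at every positive curvature. It holds for every rule of breaking ties.

**Theorem 1.1.** *Let $f$ have curvature at most $\alpha\in(0,1]$, and let $\beta(\alpha):=\max\{(1-\alpha)^{1+1/\alpha},\,0.0164\}$. For every matroid and every base $O$, the output $A$ of RRGreedy satisfies*
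$$\mathbb E[f(A)]\ \ge\ \frac{1+\alpha\beta(\alpha)}{1+\alpha}\,f(O).$$
*In particular, $\mathbb E[f(A)]\ge0.5082\,f(O)$ for every monotone submodular $f$.*

The difficult range is $\alpha$ near $1$. There we follow the three-stage plan of [4]. Stop the algorithm partway, and let $D$ consist of the elements of $O$ displaced so far. A second execution, which displaces $O-D$ first, produces a valuable set $B$. In a simple partition matroid, $B$ occupies exactly the parts that the first execution has not used, so it is still available to that execution.

In a general matroid the first execution may already span elements of $B$. Moreover, $B$ depends on that execution, so its elements need not survive uniformly. Our new step is to follow the whole base $B\cup D$ through the first execution in hindsight, valuing $B$ and $D$ *separately*. The total value lost is at most the algorithm's gain, and the value of $D$ pays for this loss. What remains is available to the algorithm and is worth essentially as much as $B$. Its two parts may overlap in value, but after random sampling this overlap costs only a second-order term.

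The next result, proved in the appendix, limits how large $\beta(\alpha)$ could be.

**Theorem 1.2.** *For every $\alpha\in(0,1]$ and $\delta>0$, there are a partition matroid, a function of curvature at most $\alpha$, and a tie-breaking rule for which every execution of RRGreedy has ratio at most $(1+\alpha2^{-1-\alpha})/(1+\alpha)+\delta$.*

| $\alpha$ | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| Guarantee of [1] | 0.909 | 0.800 | 0.666 | 0.571 | 0.500 |
| Theorem 1.1 | 0.937 | 0.847 | 0.708 | 0.588 | 0.508 |
| Upper bound of Theorem 1.2 | 0.952 | 0.885 | 0.785 | 0.699 | 0.625 |

For $\alpha=1$, the stronger upper bound $19/33$ appears in [4].

Finally, consider matroids $\mathcal M_1,\dots,\mathcal M_k$ on $\mathcal N$. Let $\mathcal P(A)$ be the intersection of the independent set polytopes of the matroids $\mathcal M_j/A$, with the coordinates in $A$ set to zero. The generalization of RRGreedy in [1] finds $z\in\mathcal P(A)$ maximizing $\sum_u z(u)f(u|A)$, and adds $u$ with probability proportional to $z(u)$. We stop it if $z=0$, as no further gain is then possible.

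This algorithm was shown in [1] to achieve $1/(k+1)$ relative to the Lovász extension. We use the larger benchmark given by the *concave closure* $f^+(x)$, the maximum of $\mathbb E[f(R)]$ over random sets $R$ with marginal probabilities $x$.

**Theorem 1.3.** *Let $f$ have curvature at most $\alpha\in(0,1]$. For every $x\in\mathcal P(\emptyset)$, the output $A$ of the $k$-matroid algorithm satisfies*
$$\mathbb E[f(A)]\ \ge\ \frac{1+\frac{\alpha}{k}(1-\alpha)^{1+k/\alpha}}{k+\alpha}\,f^+(x).$$

### 1.2. Related work

Korula, Mirrokni, and Zadimoghaddam [6] proved a ratio of $0.5052$ for random-order greedy in submodular welfare maximization, a special case of RRGreedy. Buchbinder, Feldman, and Garg [3] analyzed the intermediate solutions of RRGreedy on general matroids. They obtained $0.5008$ with a different algorithm that uses it as a subroutine. Section 2.1 extends the basic estimates of [3,4] to bounded curvature and records their slack. As in [1], we rely on an exchange argument that is valid for every execution.

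Like [1], this paper analyzes RRGreedy and does not improve the approximability of the underlying problems. For one matroid, more elaborate algorithms achieve $1-1/e$ [7] and $1-\alpha/e-\delta$ [8]. For $k\ge2$ matroids, greedy achieves $1/(k+\alpha)$ [5] and local search achieves $1/(k+\delta)$ [9]. For large $k$, this has been improved to $1/(0.819k+O(\sqrt k))$ [10] and to $1/(k/2+o(k))$ [11].

### 1.3. Preliminaries

We write $S+u$ for $S\cup\{u\}$, use $-$ for set difference, and let $\chi^S$ be the indicator vector of $S$. We need two known facts.

**Lemma 1.4** ([3, Lemma 2.4]). *Let $M$ be a maximum-weight base of a matroid with non-negative weights $\omega$, and let $T$ be any base. There is a bijection $\pi:M\to T$ such that, for every $u\in M$, the set $T-\pi(u)+u$ is a base and $\omega(u)\ge\omega(\pi(u))$.*

**Lemma 1.5** ([12, Lemma 2.2]). *If $\psi$ is submodular and $Y$ contains each element of $X$ independently with probability $\theta$, then $\mathbb E[\psi(Y)]\ge(1-\theta)\psi(\emptyset)+\theta\psi(X)$.*

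We use a standard decomposition (see, e.g., [13]). Let
$$\ell(X):=(1-\alpha)\sum_{u\in X}f(u),\qquad h:=f-\ell .$$
Then $\ell(X)\ge(1-\alpha)f(X)$, and $h$ is monotone and submodular. For $u\notin S$ we have $h(u|S)=f(u|S)-(1-\alpha)f(u)\le\alpha f(u|S)$. Adding elements one at a time gives
$$h(X|S)\le\alpha f(X|S)\qquad\text{for all }X,S.\tag{1}$$

Define $\varphi(X|S):=\ell(X)+h(X|S)$. As a function of $X$, it is monotone, submodular, and zero at $\emptyset$, hence subadditive. It equals $f(X|S)$ when $X\cap S=\emptyset$. Since $h$ is monotone and submodular,
$$\varphi(X|S)-h(Y|S)\ \le\ \varphi(X|S\cup Y)\ \le\ \varphi(X|S)\qquad\text{for all }X,Y,S.\tag{2}$$

## 2. The expected ratio of RRGreedy under a matroid constraint

Let $r$ be the rank of $\mathcal M$, and put $p:=1+\alpha$. We may assume $f(O)>0$ and scale so that $f(O)=1$. After fixing any randomness used to break ties, the base $M$ in each iteration is determined by the sequence of earlier picks.

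### 2.1. Tracking a base

Draw $r$ independent uniform times in $(0,1)$, independently of the algorithm, and perform the $i$th iteration at the $i$th smallest time. Let $A_t$ be the set picked by time $t$, so $A_1$ is the output.

For every sequence of picks and every base $T$ of the resulting contraction, fix a bijection $\pi:M\to T$ from Lemma 1.4, using the current marginals as weights. To *track* $T$, replace it by $T-\pi(u)$ when the algorithm picks $u$, and continue in the same way. Starting from a base $T_a$ of $\mathcal M/A_a$, this yields bases $T_t\subseteq T_a$ of $\mathcal M/A_t$ for all $t\ge a$.

**Lemma 2.1.** *Let $0\le a\le t\le1$.*

1. *For every execution and every choice of $T_a$,*
$$\sum_{v\in T_a-T_t}\varphi(v|A_t)\le f(A_t)-f(A_a).$$
2. *Suppose $a<1$ and $T_a$ is determined by the history up to time $a$ and by independent auxiliary randomness. Conditioned on these, $T_t$ contains each element of $T_a$ independently with probability $(1-t)/(1-a)$.*

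**Proof.** Suppose that $u$ is added to the current set $S\subseteq A_t$ and $v=\pi(u)$ is deleted. Then $v\notin S$, so
$$\varphi(v|A_t)\le\varphi(v|S)=f(v|S)\le f(u|S).$$
Summing over the iterations proves the first part.

For the second part, each later pick deletes a uniformly random remaining element. The later iteration times are independent of the picks and are distributed as $|T_a|$ sorted independent uniform points of $(a,1)$. Hence the deletion times of the elements of $T_a$ are independent and uniform on $(a,1)$. $\square$

The first part holds even if $T_a$ is chosen after seeing the execution. We will use this in Section 2.2.

Track $O_0:=O$ from time $0$, and define
$$H_t:=A_t\cup O_t,\qquad g(t):=\mathbb E[f(A_t)],\qquad w(t):=\mathbb E[f(O_t|A_t)],$$
$$\varepsilon(t):=p\,g(t)+w(t)-1 .$$
We have $\varepsilon(0)=0$ and $\varepsilon(1)=p\,g(1)-1$. Thus $\varepsilon$ measures the slack in the $1/(1+\alpha)$ analysis.

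**Lemma 2.2.** *For $0\le a\le t\le1$, we have $\varepsilon(t)-\varepsilon(a)\ge\mathbb E[h(A_t|H_a)]\ge0$.*

**Proof.** By the definition of $\varphi$,
$$f(O_a|A_a)=\varphi(O_a|A_t)+h(A_t|A_a)-h(A_t|H_a).$$
Subadditivity and Lemma 2.1(1) give $\varphi(O_a|A_t)\le f(O_t|A_t)+f(A_t|A_a)$. By (1), $h(A_t|A_a)\le\alpha f(A_t|A_a)$. Taking expectations yields
$$w(a)\le w(t)+p\,(g(t)-g(a))-\mathbb E[h(A_t|H_a)],$$
which is the claim. $\square$

The next lemma shows that slack at one time increases the value at later times.

**Lemma 2.3.** *For $0\le a\le t<1$,*
$$g(t)\ \ge\ \frac{1-(1-t)^p}{p}+\varepsilon(a)\int_{(1-t)/(1-a)}^1x^\alpha\,dx.\tag{3}$$
*In particular,*
$$g(t)\ge\frac{1-(1-t)^p}{p}\qquad\text{and}\qquad w(t)\le(1-t)^p+\varepsilon(t).\tag{4}$$

**Proof.** The density of the $i$th iteration time at $t$ equals $(r-i+1)/(1-t)$ times the probability that exactly $i-1$ iterations occur by time $t$. The base used in iteration $i$ has $r-i+1$ elements. Therefore $(1-t)g'(t)$ is the expected weight of a maximum-weight base of $\mathcal M/A_t$. Comparing with the base $O_t$ gives
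$$(1-t)g'(t)\ \ge\ \mathbb E\Big[\sum_{o\in O_t}f(o|A_t)\Big]\ \ge\ w(t).$$

Let $y(t):=1+\varepsilon(a)-p\,g(t)$. For $t\ge a$, Lemma 2.2 gives $y(t)\le w(t)\le-(1-t)y'(t)/p$. Hence $y(t)/(1-t)^p$ is non-increasing on $[a,1)$.

For $a=0$ this says $1-p\,g(t)\le(1-t)^p$, which proves both parts of (4). For general $a$, (4) gives $y(a)\le(1-a)^p+\varepsilon(a)$. Thus
$$y(t)\le(1-t)^p+\varepsilon(a)\Big(\frac{1-t}{1-a}\Big)^p,$$
which rearranges to (3). $\square$

This already gives the first term of $\beta(\alpha)$.

**Lemma 2.4.** *We have $p\,g(1)\ge1+\alpha(1-\alpha)^{1+1/\alpha}$.*

**Proof.** For $\alpha=1$ this is $\varepsilon(1)\ge0$. Otherwise, let $q:=(1-\alpha)^{1/\alpha}$ and $t:=1-q$. By Lemma 2.1,
$$g(1)-g(t)\ge\mathbb E[\ell(O_t)]=q\,\ell(O)\ge(1-\alpha)q=q^p .$$
Adding the first bound of (4) gives $g(1)\ge(1-q^p)/p+q^p=(1+\alpha q^p)/p$. $\square$

### 2.2. A second base of the residual matroid

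Fix $b\in(0,1)$ and put $c:=1-b$. Let
$$D:=O-O_b,\qquad \psi(X):=\varphi(X|H_b).$$
We construct a base of $\mathcal M/A_b$ that has substantial value even on top of $H_b$.

The maps used to track $O$ are bijections. Consequently, every list of $j$ distinct elements of $O$ determines a unique sequence of $j$ initial picks that deletes these elements in the listed order. Draw an independent, uniformly random ordering of $O$ and restrict it to $O_b$. Let $B$ be the set of picks determined by this list, starting from the empty set. That execution leaves exactly $D$ undeleted. Hence $B$ and $D$ are disjoint, and $B\cup D$ is a base of $\mathcal M$.

The list contains each element of $O$ independently with probability $c$, in uniformly random order. The same is true of the list of elements deleted by time $c$ in the actual execution. Therefore
$$(B,D)\ \text{ has the same distribution as }\ (A_c,O_c).\tag{5}$$

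**Lemma 2.5.** *We have*
$$\mathbb E[\psi(D)]\ge g(b)-\varepsilon(b)\qquad\text{and}\qquad \mathbb E[\psi(B)]\ge g(b)-\varepsilon(b)+(1-\alpha)g(c)-w(c).$$

**Proof.** By monotonicity of $h$,
$$\begin{aligned}
\psi(D)&=\ell(D)+h(O\cup A_b)-h(H_b)\\
&\ge\ell(O)-\ell(O_b)+h(O)-h(A_b)-h(O_b|A_b)\\
&=1-h(A_b)-f(O_b|A_b).
\end{aligned}$$
By (1), the expectation of the last line is at least $1-\alpha g(b)-w(b)=g(b)-\varepsilon(b)$.

Next, both inequalities of (2) give
$$\psi(D)-h(B|H_b)\le\varphi(D|H_b\cup B)\le\varphi(D|B)=f(D|B).$$
It follows that
$$\psi(B)=\ell(B)+h(B|H_b)\ge(1-\alpha)f(B)+\psi(D)-f(D|B).$$
Take expectations and use (5). $\square$

Now track $T_0:=B\cup D$ from time $0$ along the *actual* execution. This base depends on the history up to time $b$. We therefore use only the first part of Lemma 2.1 before time $b$, and use the second part from time $b$ onwards.

**Lemma 2.6.** *Let $b\le s\le1$ and $\theta:=(1-s)/(1-b)$. Then*
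$$\mathbb E[\psi(T_s)]\ \ge\ \Big(\theta-\frac{\theta^2}{2}\Big)\Big(\frac{2-\alpha-c^p-2b^p}{p}-2\varepsilon(b)-\varepsilon(c)\Big).$$

**Proof.** Let $P:=T_b\cap B$ and $Q:=T_b\cap D$. Since $\psi(v)\le\varphi(v|A_b)$ for every $v$, subadditivity and Lemma 2.1(1) give
$$\psi(P)+\psi(Q)\ \ge\ \psi(B)+\psi(D)-\sum_{v\in T_0-T_b}\psi(v)\ \ge\ \psi(B)+\psi(D)-f(A_b).$$
By Lemma 2.5 and then (4),
$$\begin{aligned}
\mathbb E[\psi(P)+\psi(Q)]&\ge g(b)+(1-\alpha)g(c)-w(c)-2\varepsilon(b)\\
&\ge\frac{1-c^p+(1-\alpha)(1-b^p)}{p}-b^p-\varepsilon(c)-2\varepsilon(b)\\
&=\frac{2-\alpha-c^p-2b^p}{p}-2\varepsilon(b)-\varepsilon(c).
\end{aligned}\tag{6}$$

Condition on the history up to time $b$ and on the auxiliary ordering. This fixes $\psi$, $P$, and $Q$. By Lemma 2.1(2) with $a=b$, the set $T_s$ contains each element of $P\cup Q$ independently with probability $\theta$. Apply Lemma 1.5 first to the sample from $P$ and then to the sample from $Q$. It shows that the conditional expectation of $\psi(T_s)$ is at least
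$$\theta(1-\theta)\big(\psi(P)+\psi(Q)\big)+\theta^2\psi(P\cup Q).$$
Monotonicity gives $\psi(P\cup Q)\ge\frac12(\psi(P)+\psi(Q))$. So the displayed quantity is at least $(\theta-\theta^2/2)(\psi(P)+\psi(Q))$, and (6) completes the proof. $\square$

The value of $T_s$ must show up either as gain after time $s$ or as slack after time $b$.

**Lemma 2.7.** *For $b\le s\le1$, we have $(2+\alpha)\,g(1)\ge1+g(s)+\varepsilon(b)+\mathbb E[\psi(T_s)]$.*

**Proof.** Since $T_1=\emptyset$, Lemma 2.1(1) and (2) give
$$f(A_1)-f(A_s)\ \ge\ \varphi(T_s|A_1)\ \ge\ \varphi(T_s|H_b\cup A_1)\ \ge\ \psi(T_s)-h(A_1|H_b).$$
By Lemma 2.2, $\mathbb E[h(A_1|H_b)]\le p\,g(1)-1-\varepsilon(b)$. Take expectations and rearrange. $\square$

### 2.3. Proof of Theorem 1.1

We must show that $p\,g(1)\ge1+\alpha\beta(\alpha)$. In view of Lemma 2.4, it remains to prove
$$p\,g(1)\ge1+0.0164\,\alpha.\tag{7}$$
For $\alpha\le1/2$, convexity gives $4^{-\alpha}\le1-\alpha$. Hence $(1-\alpha)^{1+1/\alpha}\ge1/8$, and Lemma 2.4 implies (7).

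Now let $\alpha\in[1/2,1]$. Choose $b=0.4$, $c=0.6$, and $s=0.82$. Then $\theta=0.3$ and $\theta-\theta^2/2=0.255$. Since $\int_{0.45}^1x^\alpha\,dx\ge\int_{0.45}^1x\,dx>0.39$, inequality (3) with $a=c$ gives
$$g(s)\ge\frac{1-0.18^p}{p}+0.39\,\varepsilon(c).$$
Substituting this and Lemma 2.6 into Lemma 2.7, we get
$$(2+\alpha)\,g(1)\ \ge\ 1+\frac{1+\Gamma(\alpha)}{p}+(1-0.51)\,\varepsilon(b)+(0.39-0.255)\,\varepsilon(c),$$
where
$$\Gamma(\alpha):=0.255\,\big(2-\alpha-0.6^{1+\alpha}-2\cdot0.4^{1+\alpha}\big)-0.18^{1+\alpha}.$$
Both slack terms are non-negative, and $1+1/p=(2+\alpha)/p$. Therefore
$$p\,g(1)\ge1+\frac{\Gamma(\alpha)}{2+\alpha}.$$

It suffices to show that $\Gamma(\alpha)-0.0164\,\alpha(2+\alpha)\ge0$ on $[1/2,1]$. This function is concave, so we need only check the endpoints:
$$\Gamma(1)=0.255\cdot0.32-0.0324=0.0492=0.0164\cdot3,$$
$$\Gamma(1/2)>0.255\,(1.5-0.47-0.52)-0.08>0.05>0.0164\cdot1.25 .$$
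This proves (7) and the theorem. $\square$

**Remark 2.8.** For $\alpha=1$, our constant for all matroids is slightly below the $0.5096$ that [4] proves for simple partition matroids. In that special case our estimates give $0.511$. There $B$ is itself a base of $\mathcal M/A_b$, so we may start tracking at $T_b:=B$, and Lemma 2.7 still applies. Take $b=0.4$ and $s=0.79$. Lemmas 1.5 and 2.5 and (4) give $\mathbb E[\psi(T_s)]\ge0.35\,(0.16-\varepsilon(b)-\varepsilon(c))$. Inequality (3) gives $g(s)\ge0.47795+0.36\,\varepsilon(c)$. Hence $3g(1)\ge1.53395$.

## 3. RRGreedy for $k$-matroid intersection with bounded curvature

In this section we extend Lemma 2.4 by tracking a fractional point in place of a base. The exchange step is the construction of [1, Section 3.2.2], which we prove in the form we need.

**Lemma 3.1.** *Let $y,z\in\mathcal P(A)$. There are vectors $y^u\in\mathcal P(A+u)$, for $u\in\operatorname{supp}(z)$, such that $y^u\le y$ and $\sum_u z(u)(y-y^u)\le ky$.*

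**Proof.** Fix $j\in\{1,\dots,k\}$. Write $z=\mathbb E[\chi^J]$ and $y=\mathbb E[\chi^T]$, where $J$ and $T$ are random independent sets of $\mathcal M_j/A$, drawn independently of each other. Extend both to bases, and let $\pi$ be the bijection from Lemma 1.4 with zero weights. Put
$$d_j^u:=\mathbb E\big[\chi^{T\cap\{\pi(u)\}}\,\big|\,u\in J\big].$$
Then $y-d_j^u=\mathbb E[\chi^{T-\pi(u)}\mid u\in J]$ lies in the polytope of $\mathcal M_j/(A+u)$. Injectivity of $\pi$ gives $\sum_u z(u)d_j^u\le y$. The polytopes are down-closed, so we can take $y^u$ to be the coordinatewise positive part of $y-\sum_jd_j^u$. $\square$

**Proof of Theorem 1.3.** We may assume $f^+(x)=1$. Let $R$ be a random set attaining $f^+(x)$. Order $\mathcal N$ arbitrarily, and let $R_{<v}$ consist of the elements of $R$ preceding $v$. For $v\in\operatorname{supp}(x)$, define
$$\gamma_v(S):=\mathbb E\big[\varphi(v|S\cup R_{<v})\,\big|\,v\in R\big].$$
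These weights are non-increasing in $S$ and satisfy $\ell(v)\le\gamma_v(S)\le f(v|S)$ for $v\notin S$. Telescoping gives
$$\sum_vx(v)\gamma_v(S)=\mathbb E[\varphi(R|S)].\tag{8}$$

Run the algorithm in time $t\in[0,\infty)$, picking each $u$ at rate $z(u)$. This does not change the output distribution. Start with $y_0=x$, and replace $y$ by $y^u$ whenever $u$ is picked. In this proof, let
$$g(t):=\mathbb E[f(A_t)],\qquad w(t):=\mathbb E\Big[\sum_vy_t(v)\gamma_v(A_t)\Big].$$
Then $w(0)=1$, and optimality of $z$ gives $g'\ge w$.

Since $y^u\le x$, relations (8), (2), and (1) show that adding $u$ to $A$ decreases $\sum_vy(v)\gamma_v(A)$ by at most
$$\sum_v\big(y(v)-y^u(v)\big)\gamma_v(A)+\alpha f(u|A).$$
Lemma 3.1 thus gives $w'\ge-kw-\alpha g'\ge-(k+\alpha)g'$. Consequently $g'\ge w\ge1-(k+\alpha)g$, and so
$$g(t)\ge\frac{1-e^{-(k+\alpha)t}}{k+\alpha}.$$

Lemma 3.1 also gives $\mathbb E[y_t]\ge e^{-kt}x$. Hence $g'(t)\ge w(t)\ge e^{-kt}\,\mathbb E[\ell(R)]\ge(1-\alpha)e^{-kt}$. Integrating this from $t$ to infinity, we obtain
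$$\mathbb E[f(A)]\ \ge\ \frac{1-e^{-(k+\alpha)t}}{k+\alpha}+\frac{(1-\alpha)e^{-kt}}{k}.$$
The theorem follows by choosing $e^{-\alpha t}=1-\alpha$, or by letting $t\to\infty$ if $\alpha=1$. $\square$

## 4. Conclusions and open problems

On arbitrary matroids, the worst-case expected ratio of RRGreedy is strictly larger than the worst-case ratio of greedy at every positive curvature. The exact ratio remains open. For $\alpha=1$ it is at least $0.5082$. For small $\alpha$ it lies between $1-(1-1/e)\alpha$ and $1-\alpha/2$, up to $O(\alpha^2)$ terms.

For $k\ge2$ and $\alpha=1$, Theorem 1.3 strengthens the benchmark but leaves the factor at $1/(k+1)$. The argument of Section 2.2 does not extend directly, because it needs an exchange inequality valid for every execution. Can the factor be improved in this case as well?

## Appendix A. An upper bound for every curvature

We prove Theorem 1.2 using a weighted coverage function in the spirit of the three-part example of [4].

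Let $r$ be even. Put $m_0:=1$ and $m_{i+1}:=m_i\,(1-\alpha/(r-i))$ for $0\le i<r/2$. Note that $m_{r/2}\ge1-\alpha\sum_{i<r/2}1/(r-i)\ge1-\alpha$.

For $j\in\{1,\dots,r\}$ and $0\le i<r/2$, create a cell $(j,i)$ of weight $m_i-m_{i+1}=\alpha m_i/(r-i)$. The matroid allows one element from each of $r$ parts. Part $j$ contains:

- an element $o_j$, covering all cells $(j,i)$ and a private point of weight $m_{r/2}$;
- for each $i<r/2$ and each $R\subseteq\{1,\dots,r\}$ of size $r-i$, an element $e_{j,i,R}$, covering $R\times\{i\}$ and a private point of weight $(1-\alpha)m_i$.

Let $f$ be the total weight covered. Then $f(o_j)=1$, $f(e_{j,i,R})=m_i$, and $f(\{o_1,\dots,o_r\})=r$. The private points ensure that the curvature is at most $\alpha$.

**Claim A.1.** *Let $y_l:=1-\alpha+\alpha l/(r-l)$. Then $m_ly_l\le m_{r/2}$ for $0\le l\le r/2$.*

**Proof.** For $l<r/2$ we have $y_{l+1}\le1$ and $y_{l+1}-y_l\ge\alpha/(r-l)$. Thus
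$$m_{l+1}y_{l+1}\ge m_l\big(y_{l+1}-\alpha/(r-l)\big)\ge m_ly_l .$$
The claim follows because $y_{r/2}=1$. $\square$

Let $R_i$ be the set of unused parts after $i$ iterations. We show by induction that, for $i<r/2$, the algorithm may use the base $\{e_{j,i,R_i}:j\in R_i\}$ in iteration $i+1$. Suppose it has done so in the first $i\le r/2$ iterations. The covered cells are then those in $R_l\times\{l\}$ for $l<i$. For $j\in R_i$, the marginals are as follows:

- The element $o_j$ has marginal $m_i$.
- For $l\ge i$, the element $e_{j,l,R}$ has marginal $m_l\le m_i$.
- For $l<i$, the element $e_{j,l,R}$ has at most $l$ uncovered cells. Its marginal is therefore at most $m_ly_l\le m_{r/2}\le m_i$.

For $i<r/2$, the proposed base thus has maximum weight. The case $i=r/2$ and submodularity show that every later gain is at most $m_{r/2}$.

Finally, $m_i=(1-i/r)^\alpha+O(1/r)$ uniformly for $i\le r/2$. So the ratio of every execution is at most
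$$\frac1r\sum_{i<r/2}m_i+\frac{m_{r/2}}2\ \xrightarrow[r\to\infty]{}\ \int_0^{1/2}(1-t)^\alpha\,dt+2^{-1-\alpha}=\frac{1+\alpha2^{-1-\alpha}}{1+\alpha}.\qquad\square$$
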